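\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}\newcommand{\cP}{\mathcal P}\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}\newcommand{\cD}{\mathcal D}\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\bU}{\mathbf U}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tP}{\widetilde P}\newcommand{\tG}{\widetilde\Gamma}\newcommand{\tO}{\widetilde O}

\title{Minimax-Optimal Safe Exploration under Linear Backups\\ via a Decomposition Theorem}
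\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Constrained Markov Decision Processes (CMDPs) under a single structural assumption: the Bellman backup of each bounded function lies in a known $d$-dimensional space, which may depend on that function in an arbitrary way. This says only that least-squares policy evaluation is well specified. The assumption holds in linear MDPs and in linear kernel MDPs, two incomparable models that are learned by different algorithms. We prove that these models generate all others. Every class with linear backups is contained in the sum of a $d$-dimensional linear kernel model and a $d$-dimensional linear MDP model, and this remains approximately true under misspecification. We then give a primal-dual algorithm whose regret and constraint violation over $K$ episodes of length $H$ are $\tO(d\sqrt{H^3K}+\mathrm{poly}(d,H))$ on the whole class. The leading term is minimax optimal up to logarithms. The result needs neither the Slater condition nor norm bounds on the features, and it does not depend on the number of states or actions. To our knowledge, no $\sqrt K$ regret bound was known for this class even without constraints.
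\end{abstract}

\section{Introduction}

In safe exploration, an agent learns to maximize reward in an unknown environment while keeping an expected utility above a threshold. The usual model is the Constrained Markov Decision Process (CMDP)~\cite{altman}. When the state space is large, most algorithms with guarantees estimate Bellman backups $P_hV$ by least squares.

Two models justify this step. In a \emph{linear MDP}~\cite{jin}, $P_hV=\langle\phi,w_V\rangle$: the features are shared by all functions $V$, and the coefficient changes with $V$. In a \emph{linear kernel} (or linear mixture) \emph{MDP}~\cite{ayoub,zhg}, $P_hV=\langle\psi_V,\theta\rangle$: the features change with $V$, and the coefficient is shared. The analysis of each model rests on the object that is shared. Ding, Wei, Yang, Wang and Jovanovi\'c~\cite{ding} obtained $\tO(dH^3\sqrt K)$ regret and violation for linear kernel CMDPs under the Slater condition. They observed that neither model contains the other, and left open the design of efficient algorithms beyond the two.

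A regression is well specified as soon as $P_hV=\langle\phi_V,w_V\rangle$, where both factors may change with $V$. Nothing visible is then shared, so it is unclear why learning about one value function should help with the next. This leads to the question:

\medskip
\noindent\textbf{Which models have linear backups, and can all of them be explored safely at the optimal rate?}
\medskip

\noindent\textbf{Contribution.} We answer both parts. Theorem~\ref{thm:dec} shows that every model with $d$-dimensional backups has the form
\[
P_h(\cdot\,|\,x,a)\;=\;\sum_{j=1}^d\theta_j\,P^j(\cdot\,|\,x,a)\;+\;\sum_{i=1}^d\phi_i(x,a)\,\mu_i(\cdot),
\]
with known kernels $P^j$ and functions $\phi_i$, and unknown scalars $\theta_j$ and signed measures $\mu_i$. Such a sum can require dimension of order $|\cS|$ in each of the two classical models. Theorem~\ref{thm:main} shows that it is nevertheless no harder to learn, to leading order: regret and violation are $\tO(d\sqrt{H^3K}+d^9H^9)$ whenever the constraint is feasible. Given the decomposition, the algorithm uses linear algebra and the same kind of integration as~\cite{ding}. Theorem~\ref{thm:mis} treats approximately linear backups.

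\medskip
\noindent\textbf{Related Work.} Without constraints, the rate $d\sqrt{H^3K}$ was shown to be optimal for linear kernel MDPs in~\cite{zgs} and was attained for linear MDPs in~\cite{he,ajz}. Bilinear classes~\cite{du} contain the two models as separate instances with different losses; we know of no instance that covers their sum. Model-based bounds~\cite{dec} pay for the size of the kernel class, which here grows with the number of states.

For linear CMDPs, \cite{ghosh} proves $\tO(\sqrt{d^3H^4K})$ bounds under the Slater condition. Without that condition, \cite{ywl} obtains $\sqrt K$ bounds for adversarial losses, and \cite{zhou26} obtains $\tO(d^{5/2}H^2\sqrt K)$ for criteria that forbid cancellation between episodes. For linear kernel CMDPs with adversarial rewards and Slater margin $\gamma$, \cite{ybl} proves regret $\tO(d\sqrt{H^3K}+\sqrt{dH^4K}+H^5\sqrt K/\gamma^2)$. We use fixed rewards and the criteria of~\cite{ding}. In that setting our leading term improves on these bounds even within the two classical models.

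The algebra behind the exact case of Theorem~\ref{thm:dec} is Flanders' argument for matrix spaces of bounded rank~\cite{flanders}; see also~\cite{fr}. We apply it to transition models and prove a stable version that is free of the number of states, using the maximal-volume principle~\cite{gt,ak} and Markov's polynomial inequality. The algorithm borrows partialling out from partially linear regression~\cite{robinson}, uncertainty weights from~\cite{zg}, reference value functions from~\cite{zzj}, and a reward-free warm-up from~\cite{wang}. Its dual step is the multiplicative rule of~\cite{prod}, and it removes the Slater condition much as the exponential potentials of~\cite{sinha,ywl} do.

\section{Problem Setup}

A CMDP has a measurable state space $\cS$, a finite action set $\cA$, a horizon $H$, unknown kernels $P_h$, rewards and utilities $r_h,g_h:\cZ\to[0,1]$, and a threshold $b\in[0,H]$. Here $\cZ=\cS\times\cA$, and we write $z=(x,a)$. The state space may depend on $h$, and every episode starts at $x_1$. All functions are measurable. We write $P_hf(z)=\int f\,dP_h(\cdot|z)$. For a scalar or vector function $f$, we put $\Var_hf=P_h\|f\|^2-\|P_hf\|^2$. The expected total reward and utility of a policy $\pi$ are $V_r^\pi$ and $V_g^\pi$.

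\medskip
\noindent\textbf{Learning Performance.} We assume that some policy has $V_g^\pi\ge b$, and set $\OPT=\sup\{V_r^\pi:V_g^\pi\ge b\}$. For a learner that plays $\pi^k$ in episode $k$,
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(\OPT-V_r^{\pi^k}\big),\qquad
\mathrm{Violation}(K)=\Big[\sum_{k=1}^K\big(b-V_g^{\pi^k}\big)\Big]_+ .
\]
For a \emph{price} $\lambda\in[0,1]$, let $V_h^\lambda$ and $Q_h^\lambda$ be the optimal value functions for the reward $c_h^\lambda=(1-\lambda)r_h+\lambda g_h$. They take values in $[0,H]$ and are $H$-Lipschitz in $\lambda$. Comparison with feasible policies gives
\begin{equation}\label{eq:weak}
V_1^\lambda(x_1)\ge(1-\lambda)\OPT+\lambda b .
\end{equation}

\noindent\textbf{Linear Function Approximation.} Our only structural assumption is the following. We take $\zeta=0$ unless stated otherwise.

\begin{assumption}[Linear Backups]\label{as}
For every $h$ and every $V:\cS\to[0,1]$, the learner knows a linear space $\cF_h(V)$ of functions on $\cZ$, of dimension at most $d$, that contains some $F$ with $\|P_hV-F\|_\infty\le\zeta$.
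\end{assumption}

The map $V\mapsto\cF_h(V)$ need not be linear or continuous. Let $\cP_h$ be the set of all kernels that satisfy Assumption~\ref{as} with the given spaces. This set is known to the learner.

\begin{theorem}[Decomposition]\label{thm:dec}
Fix $h$. There are $n\ge0$, kernels $P^1,\dots,P^n\in\cP_h$, pairs $z^1,\dots,z^n\in\cZ$, and a map $\phi:\cZ\to[-2,2]^n$ with the following property. For every $P\in\cP_h$ there is $\theta\in[-2,2]^n$ such that, with $\mu_i=(P-\sum_j\theta_jP^j)(\cdot|z^i)$,
\begin{equation}\label{eq:dec}
\Big|PV(z)-\sum_{j=1}^n\theta_jP^jV(z)-\sum_{i=1}^n\phi_i(z)\int V\,d\mu_i\Big|\le\zeta'
\end{equation}
for all $z\in\cZ$ and $V:\cS\to[0,1]$. If $\zeta=0$, then $n\le d$ and $\zeta'=0$. If $0<\zeta\le1/2$, then $n<m:=\lceil d\log_2(1/\zeta)\rceil+1$ and $\zeta'=24m^3\zeta$.
\end{theorem}

The proof is in Appendix~\ref{ap:dec}. Conversely, \eqref{eq:dec} implies Assumption~\ref{as} with dimension $2n$ and error $\zeta'$. Thus the theorem characterizes exactly linear backups up to a factor of two in the dimension.

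The sum is much more general than either summand. Consider the kernels $P(\cdot|x,a)=\frac12\delta_x+\frac12\mu$, where $\mu$ is any distribution on a finite $\cS$. Their backups lie in the span of $V$ and $1$. Each of them has rank $|\cS|$, and together they have affine dimension $|\cS|-1$. So both classical models need dimension at least $|\cS|-1$.

When $\zeta=0$, we pad with zeros so that $n=d$. Dropping the index $h$, every bounded $f$ then satisfies
\begin{equation}\label{eq:model}
Pf(z)=\psi_f(z)^\top\theta+\phi(z)^\top w_f,\qquad \psi_f=(P^jf)_{j\le d},\quad w_f=\Big(\int f\,d\mu_i\Big)_{i\le d},
\end{equation}
and each $\mu_i$ has total variation at most $3d$.

We take $r$ and $g$ to be known. This covers the unknown linear rewards and utilities with bandit feedback of~\cite{ding}, as follows. Split each step into three. The first moves from $z$ to $(z,\epsilon)$, where the learner draws $\epsilon\sim\mathrm{Bernoulli}(r_h(z))$ using the observed reward. The second pays reward $\epsilon$ and moves to $(z,\epsilon')$ with $\epsilon'\sim\mathrm{Bernoulli}(g_h(z))$. The third pays utility $\epsilon'$ and applies $P_h$. The first backup equals $V(z,0)+r_h(z)(V(z,1)-V(z,0))$, and the second is similar. Hence Assumption~\ref{as} holds with dimension $d+1$ and horizon $3H$.

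\section{Proposed Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} begins with a warm-up that learns a rough approximation $U^\lambda$ of $V^\lambda$ for all prices on a grid. Each later episode consists of policy improvement, a dual update, and policy evaluation. Fix $p\in(0,1)$ and let $\iota=\log(4dHK/p)$. Let $N=2^J$ satisfy $dH\le N<2dH$, and let $\cG=\{0,1/N,\dots,1\}$.

\begin{algorithm}[H]
\caption{Primal-Dual Value Iteration with Partialling Out}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:warm} for $K_0$ episodes to obtain $(U_h^\lambda,W_h,v_h)$. Put $v_h'(z)=2HW_h(z)+2H^2/N^2$.
\State For each $h$, start two new estimators, ``ref'' and ``res'', with radii $\beta_{\rm ref}$ and $\beta_{\rm res}$. Set $Y_1=1$.
\For{$k=1,\dots,K'=K-K_0$}
\State Put $\lambda_k=Y_k/(1+Y_k)$ and $\lambda_k'=\lfloor K\lambda_k\rfloor/K$. Let $\bar\lambda\in\cG$ be nearest to $\lambda'_k$. Set $V_{H+1}^k=0$.
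\For{$h=H,\dots,1$}
\State $f_{h+1}^k\gets V_{h+1}^k-U_{h+1}^{\bar\lambda}$.
\State $Q_h^k\gets\min\big\{H,\;c_h^{\lambda_k'}+\tP_h^{\rm ref}U_{h+1}^{\bar\lambda}+\tG_h^{\rm ref}(\cdot,U_{h+1}^{\bar\lambda})+\tP_h^{\rm res}f_{h+1}^k+\tG_h^{\rm res}(\cdot,f_{h+1}^k)\big\}$.
\State $V_h^k(x)\gets$ projection of $\max_aQ_h^k(x,a)$ onto $\{u\in[0,H]:|u-U_h^{\bar\lambda}(x)|\le W_h(x)+H/N\}$.
\EndFor
\State Act greedily for $Q^k$. Observe $(z_h^k,x_{h+1}^k)_{h\le H}$, the total reward $\hat r_k$, and the total utility $\hat g_k$.
\State $\Delta_k\gets V_1^k(x_1)+H/K-(1-\lambda_k)\hat r_k-\lambda_k\hat g_k$.
\State $Y_{k+1}\gets Y_k\,\big(1+\eta\,(b-\hat g_k-\Delta_k)\big)$.
\State For each $h$, feed $(z_h^k,U_{h+1}^{\bar\lambda},v_h(z_h^k),x_{h+1}^k)$ to ref and $(z_h^k,f_{h+1}^k,v_h'(z_h^k),x_{h+1}^k)$ to res.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Policy Improvement.} The policy is greedy for an optimistic estimate of the Lagrangian. The next value function is split into the reference $U^{\bar\lambda}$ and a residual. The reference is large but belongs to a very small family. The residual belongs to a large family but is small on most trajectories.

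\medskip
\noindent\textbf{Dual Update.} The quantity $\Delta_k$ is the realized excess of optimism. Adding it to the observed utility charges estimation error to the primal side, so this error is never multiplied by $Y_k$. No projection of $Y_k$ is needed, and no utility value function is estimated.

\medskip
\noindent\textbf{Policy Evaluation.} An \emph{estimator} for step $h$ has a radius $\beta$ and is fed at most $K$ tuples $(z_t,f_t,v_t,y_t)$. The pair $z_t$, the target $f_t$ with $|f_t|\le H$, and the variance bound $v_t\ge1/K$ are determined before $y_t\sim P(\cdot|z_t)$ is drawn. The estimator first regresses both $f(y)$ and $\psi_f$ on $\phi$. With $\rho=1/(36d^3H^2)$, put
\begin{gather*}
\Lambda_k=\rho I+\sum_{t<k}\sigma_t^{-2}\phi(z_t)\phi(z_t)^\top,\qquad
\alpha_{k,t}(z)=\sigma_t^{-2}\phi(z)^\top\Lambda_k^{-1}\phi(z_t),\\
L_k(z,f)=\sum_{t<k}\alpha_{k,t}(z)f(y_t),\qquad
R_k(z,f)=\psi_f(z)-\sum_{t<k}\alpha_{k,t}(z)\psi_f(z_t).
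\end{gather*}
This removes the unknown $w_f$, so samples with different targets can be pooled to estimate $\theta$. Writing $L_t=L_t(z_t,f_t)$ and $R_t=R_t(z_t,f_t)$, put
\begin{gather*}
\Sigma_k=\rho I+\sum_{t<k}\sigma_t^{-2}R_tR_t^\top,\qquad
\hat\theta_k=\Sigma_k^{-1}\sum_{t<k}\sigma_t^{-2}R_t\,\big(f_t(y_t)-L_t\big),\\
\widehat P_kf(z)=L_k(z,f)+R_k(z,f)^\top\hat\theta_k,\qquad
\Gamma_k(z,f)=\beta\big(\|\phi(z)\|_{\Lambda_k^{-1}}+\|R_k(z,f)\|_{\Sigma_k^{-1}}\big).
\end{gather*}
The weights are $\sigma_t^2=v_t+H\Gamma_t+\Gamma_t^2$, where $\Gamma_t=\Gamma_t(z_t,f_t)$.

The estimator rounds its output, so that value functions range over finite sets. Let $\chi_f=(\psi_f,\phi)$. For fixed $k$ and $|f|\le H$, we have $\widehat P_kf=u^\top\chi_f$ and $\Gamma_k(\cdot,f)=\|M_1\chi_f\|+\|M_2\chi_f\|$ for a vector $u$ and matrices $M_1,M_2$. If $\beta\le K$, their entries are bounded by a fixed polynomial in $d,H,K$. Round them to a fixed inverse-polynomial grid, fine enough that each function changes by at most $1/K$, and add $2/K$ to the width. We call the result $(\tP f,\tG(\cdot,f))$ a \emph{report}. It is determined by $f$ and $O(d^2\iota)$ bits, and
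\begin{equation}\label{eq:round}
|\widehat Pf-Pf|\le\Gamma\quad\Longrightarrow\quad|\tP f-Pf|\le\tG\le\Gamma+3/K .
\end{equation}

\noindent\textbf{Warm-Up.} For a family $F=(F^\lambda)_{\lambda\in\cG}$, define its vector of dyadic increments
\[
\cD F=\Big(F^0,\ \big(F^{(i+1)2^{-j}}-F^{i2^{-j}}\big)_{0\le j\le J,\ 0\le i<2^j}\Big)\in\R^{2N}.
\]
The binary expansion of $\lambda$ gives $F^\lambda=\langle a_\lambda,\cD F\rangle$ for a fixed $a_\lambda$ with $\|a_\lambda\|^2\le J+2$. If $F$ takes values in $[0,H]$ and is $H$-Lipschitz in $\lambda$, then $\|\cD F\|^2\le3H^2$. Algorithm~\ref{alg:warm} computes the references, an error bound $W$, and an upper bound $v_h$ on the variance of $\cD U_{h+1}$.

\begin{algorithm}[H]
\caption{Warm-Up (every reported $\tP f$ is clipped to $[0,H]$)}\label{alg:warm}
\begin{algorithmic}[1]
\State For each $h$, start an estimator with radius $\beta_{\rm w}$. Set $U_{H+1}^\lambda=W_{H+1}=0$.
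\For{each of $K_0$ episodes}
\For{$h=H,\dots,1$}
\State $G\gets\|\cD U_{h+1}\|^2/(3H)$ and $\mathcal T_h\gets\{U_{h+1}^\lambda:\lambda\in\cG\}\cup\{G,W_{h+1}\}$.
\State $B_h(z)\gets\min\{H,\max_{f\in\mathcal T_h}\tG_h(z,f)\}$.
\State $W_h(z)\gets\min\{H,\,2B_h(z)+\tP_hW_{h+1}(z)\}$ and $W_h(x)\gets\max_aW_h(x,a)$.
\State $U_h^\lambda(x)\gets\min_{\nu\in\cG}\big[H|\lambda-\nu|+\max_a\min\{H,(c_h^\nu+\tP_hU_{h+1}^\nu)(x,a)\}\big]$ for $\lambda\in\cG$.
\State $v_h(z)\gets\big[3H\,\tP_hG(z)-\|\cD(\tP_hU_{h+1}(z))\|^2\big]_++11NH\,W_h(z)+1$.
\EndFor
\State Act greedily for $W$. At step $h$, feed $(z_h,f,H^2,x_{h+1})$, where $f\in\mathcal T_h$ maximizes $\tG_h(z_h,f)$.
\EndFor
\State \textbf{Return} $(U,W,v)$ from the episode with the smallest $W_1(x_1)$.
\end{algorithmic}
\end{algorithm}

Both algorithms use $\mathrm{poly}(d,H,K,|\cA|)$ arithmetic operations, evaluations of $\phi$, and integrals $\psi_f(z)$ of the value functions they construct. Such integrals are also the basic operation in~\cite{ding,zgs}. On a general state space we do not claim that the decomposition itself can be computed efficiently. Section~\ref{sec:further} computes it on finite state spaces.

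\section{Regret and Constraint Violation Analysis}

\begin{theorem}[Linear Backups: Regret and Constraint Violation]\label{thm:main}
Let Assumption~\ref{as} hold with $\zeta=0$. In Algorithm~\ref{alg:main}, set $\eta=1/(6H\sqrt K)$ and
\[
\beta_{\rm ref}^2=C_1d\iota^2,\quad\beta_{\rm res}^2=C_1d^3H\iota^2,\quad\beta_{\rm w}^2=C_1Nd^3H\iota^2,\quad K_0=\lceil C_2N^5d^4H^3\iota^3\rceil ,
\]
where $C_1\le C_2$ are suitable absolute constants. Then, with probability at least $1-p$,
\[
\max\{\mathrm{Regret}(K),\mathrm{Violation}(K)\}\;\le\;C\big(d\sqrt{H^3K}\,\iota^2+d^9H^9\iota^3\big)
\]
for an absolute constant $C$.
\end{theorem}

The leading term is optimal up to logarithms. By~\cite[Theorem~5.6]{zgs}, for $d\ge4$, $H\ge3$ and $K\ge d^2H$, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some $d$-dimensional linear kernel MDP. With $b=0$, this is a lower bound on our regret. The instances of that construction share one optimal value. Taking $g=r$ and $b$ equal to that value gives the same lower bound on the violation.

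\subsection{Proof Outline of Theorem~\ref{thm:main}}

We state four lemmas here and give all proofs in Appendix~\ref{ap:main}. If $K\le K_0$, the claimed bound exceeds $HK$. So we assume $K>K_0$, which gives $N^2\le K$ and $\beta\le K$ for all three radii. Below, $C$ and $O(\cdot)$ involve only absolute constants.

The first lemma reduces both criteria to the total excess of optimism.

\begin{lemma}[Dual Update]\label{lem:dual}
If $V_1^k(x_1)\ge V_1^{\lambda_k'}(x_1)$ for all $k\le K'$, then both $\sum_k(\OPT-\hat r_k)$ and $\sum_k(b-\hat g_k)$ are at most $\sum_k\Delta_k+O(H\sqrt K\iota)$.
\end{lemma}

Errors of the first regression enter the second as bias. For a general class of targets, this enlarges the radius by a factor of order $\sqrt d$. The factor disappears when all targets are linear images of one bounded vector function, whatever its dimension.

\begin{lemma}[Policy Evaluation]\label{lem:est}
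Consider an estimator with $1\le\beta\le K$ whose targets lie in a class $\cV$ of functions bounded by $H$, fixed before the first tuple. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\cV$ is finite, $\Var f(z_t)\le v_t$ for all $f\in\cV$ and all $t$, and $\beta^2\ge Cd\iota\,(d\iota+\log|\cV|)$.
\item[(b)] $\cV\subseteq\{\langle a,\bU\rangle:\|a\|^2\le s\}$ for some $s\ge1$ and a fixed vector function with $\|\bU\|\le2H$, $\Var\bU(z_t)\le v_t$ for all $t$, and $\beta^2\ge Csd\iota$.
\end{itemize}
Then, with probability at least $1-p/(10H)$, we have $|\widehat P_kf(z)-Pf(z)|\le\Gamma_k(z,f)$ for all $k$, $z$ and $f\in\cV$. Moreover, for some $\kappa=O(\beta^2d\iota)$ and all $k$,
\begin{equation}\label{eq:sum}
\sum_{t\le k}\min\{H,\Gamma_t\}\le\Big(\kappa\sum_{t\le k}v_t\Big)^{1/2}+2H\kappa .
\end{equation}
If $v_t\equiv H^2$, the left side is also at most $2H\sqrt{\kappa k}$.
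\end{lemma}

We apply part (b) to $\bU=\cD U_{h+1}$, which represents all prices at once. For the optimal power of $H$, this vector must obey a law of total variance.

\begin{lemma}[Total Variance along the Price Path]\label{lem:var}
Let $\cD V_h$ be the increments of $(V_h^\lambda)_{\lambda\in\cG}$. Every policy $\pi$ satisfies $\E_\pi\sum_h\Var_h(\cD V_{h+1})(z_h)\le4(J+2)H^2$.
\end{lemma}

\begin{lemma}[Warm-Up]\label{lem:warm}
With probability at least $1-p/5$, the output of Algorithm~\ref{alg:warm} satisfies the following for all $h$, all $\lambda\in\cG$ and all policies $\pi$:
\begin{itemize}
\item[(i)] $|U_h^\lambda(x)-V_h^\lambda(x)|\le W_h(x)$ and $P_hW_{h+1}(z)\le W_h(z)$ everywhere;
\item[(ii)] $\Var_h(\cD U_{h+1})\le v_h$ everywhere;
\item[(iii)] $\E_\pi\sum_hv_h(z_h)=O(H^2\iota)$ and $\E_\pi\sum_hv_h'(z_h)\le4H^3/N^2$.
\end{itemize}
\end{lemma}

By these lemmas, the reference widths sum to $\tO(d\sqrt{H^3K})$ and the residual widths sum to $\tO(d^2H^{2.5}\sqrt K/N)$, up to terms logarithmic in $K$. Since $N\ge dH$, the second sum is no larger than the first.

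\section{Further Results on Misspecified and Finite Models}\label{sec:further}

The stability of the decomposition gives a guarantee for approximately linear backups. The algorithm for this case has no warm-up. At $\zeta=0$ it therefore complements Theorem~\ref{thm:main} for small $K$. Both results of this section are proved in Appendix~\ref{ap:further}.

\begin{theorem}[Misspecified Case: Regret and Constraint Violation]\label{thm:mis}
Let Assumption~\ref{as} hold with a known $\zeta\in[0,1/2]$. With probability at least $1-p$, a variant of Algorithm~\ref{alg:main} has regret and violation $\tO(d^2H^{2.5}\sqrt K+d^4H^2\zeta K)$.
\end{theorem}

\begin{proposition}[Computing a Decomposition]\label{prop}
Let $\cS$ be finite and $\zeta=0$. With probability one, a representation $P_hf=\psi_f^\top\theta+\phi^\top w_f$ with both dimensions at most $d$ can be computed from at most $|\cS|^2|\cA|+1$ of the spaces $\cF_h(V)$, using polynomially many arithmetic operations. With this representation and a smaller $\rho$, Theorem~\ref{thm:main} holds with $\iota=\log(4dHK|\cS||\cA|/p)$.
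\end{proposition}

\section{Concluding Remarks}

Every model in which least-squares backups are always well specified is the sum of a linear kernel model and a linear MDP model. On this class, safe exploration is possible at the minimax rate of unconstrained linear kernel MDPs. We have not optimized the additive term $d^9H^9$. The proof of the optimal rate uses that the price is one-dimensional and that violations may cancel between episodes. The optimal rate with many constraints, or without cancellation, is not settled here.

\appendix

\section{Proof of the Decomposition}\label{ap:dec}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
For pairs $z^1,\dots,z^n$, kernels $P^1,\dots,P^n\in\cP_h$ and $V:\cS\to[0,1]$, let $A(V)$ be the matrix with entries $A(V)_{ij}=P^jV(z^i)$. Let $\delta_n$ be the supremum of $|\det A(V)|$ over all these choices, with $\delta_0=1$.

The entries of $A(V)$ lie in $[0,1]$. By Assumption~\ref{as}, they are within $\zeta$ of those of a matrix of rank at most $d$. So all singular values are at most $n$, and all but $d$ of them are at most $n\zeta$. Hence
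\[
\delta_n\le n^n\zeta^{\,n-d}\qquad(n>d).
\]
Put $\tau=0$ if $\zeta=0$, and $\tau=2m\zeta$ otherwise. Let $n$ be the least index with $\delta_{n+1}\le\tau\delta_n$. If $\zeta=0$, then $\delta_{d+1}=0$, so $n\le d$. If $\zeta>0$, then $\delta_m\le(m\zeta)^m\zeta^{-d}<\tau^m$, so $n<m$. Minimality gives $\delta_n>0$. If $n=0$, then $\tau\ge\delta_1=1$ and \eqref{eq:dec} is trivial. Otherwise, fix pairs, kernels and a function $V_0$ with $|\det A(V_0)|\ge\delta_n/2$.

Given $P\in\cP_h$ and $z\in\cZ$, define
\[
u(V)=\big(PV(z^i)\big)_i,\quad w(V)=\big(P^jV(z)\big)_j,\quad
\theta=A(V_0)^{-1}u(V_0),\quad\phi(z)=A(V_0)^{-\top}w(V_0).
\]
The vector $\theta$ does not depend on $z$, and $\phi(z)$ does not depend on $P$. By Cramer's rule, each of their coordinates is a determinant of the kind that defines $\delta_n$, divided by $\det A(V_0)$. So each lies in $[-2,2]$. The expression inside the absolute value in \eqref{eq:dec} equals
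\[
E(V)=PV(z)-w(V)^\top\theta-\phi(z)^\top u(V)+\phi(z)^\top A(V)\theta ,
\]
which is linear in $V$.

Fix $V:\cS\to[0,1]$, and let $V_t=V_0+t(V-V_0)$. Consider the polynomials
\[
q(t)=\det A(V_t),\qquad q_+(t)=\det\begin{pmatrix}A(V_t)&u(V_t)\\ w(V_t)^\top&PV_t(z)\end{pmatrix}.
\]
Near $t=0$, their ratio is the Schur complement
\[
s(t)=q_+(t)/q(t)=PV_t(z)-w(V_t)^\top A(V_t)^{-1}u(V_t).
\]
Evaluating and differentiating at $0$ gives $s(0)=E(V_0)$ and $s'(0)=E(V-V_0)$.

For $t\in[0,1]$, the function $V_t$ takes values in $[0,1]$. So $|q|\le\delta_n$ and $|q_+|\le\delta_{n+1}\le\tau\delta_n$ on $[0,1]$. Markov's inequality states that a polynomial $f$ of degree at most $\ell$ satisfies $|f'(0)|\le2\ell^2\max_{[0,1]}|f|$. The degrees of $q$ and $q_+$ are at most $n$ and $n+1$. Using $|q(0)|\ge\delta_n/2$, we get
\[
|E(V)|\le\Big|\frac{q_+(0)}{q(0)}\Big|+\Big|\frac{q_+'(0)}{q(0)}\Big|+\Big|\frac{q_+(0)q'(0)}{q(0)^2}\Big|
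\le\big(2+4(n+1)^2+8n^2\big)\tau\le12(n+1)^2\tau .
\]
This is $0$ when $\zeta=0$, and at most $24m^3\zeta$ otherwise.
\end{proof}

\section{Proof of Regret and Constraint Violation}\label{ap:main}

\subsection{Proof of Lemma~\ref{lem:dual}}

By the hypothesis, the Lipschitz property and \eqref{eq:weak}, we have $V_1^k(x_1)+H/K\ge(1-\lambda_k)\OPT+\lambda_kb$. Thus $(1-\lambda_k)(\OPT-\hat r_k)+\lambda_k(b-\hat g_k)\le\Delta_k$. Put $u_k=b-\hat g_k-\Delta_k$ and multiply by $1+Y_k$ to get
\[
\OPT-\hat r_k-\Delta_k+Y_ku_k\le0 .
\]
Since $\Delta_k\in[-H,2H]$, we have $|\eta u_k|\le1/(2\sqrt K)$, so $Y_k>0$ throughout. Also $Y_ku_k=(Y_{k+1}-Y_k)/\eta$. Summing gives
\[
\sum_k(\OPT-\hat r_k-\Delta_k)+\frac{Y_{K'+1}-1}{\eta}\le0 .
\]
This proves $\sum_k(\OPT-\hat r_k)\le\sum_k\Delta_k+1/\eta$. It also gives $Y_{K'+1}\le1+3\eta HK\le1+\sqrt K$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ yields $\log Y_{K'+1}\ge\eta\sum_ku_k-1/4$. Hence $\sum_ku_k=O(H\sqrt K\iota)$, which is the second claim.\qed

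\subsection{Proof of Lemma~\ref{lem:est}}

\noindent\textbf{Potentials.} Let $\ell_t=\sigma_t^{-2}\|\phi(z_t)\|^2_{\Lambda_t^{-1}}$ and $\ell_t'=\sigma_t^{-2}\|R_t\|^2_{\Sigma_t^{-1}}$. The choice of $\sigma_t$ gives
\begin{equation}\label{eq:range}
\max\{\ell_t,\ell'_t\}\le1,\qquad\max\big\{\sqrt{\ell_t},\sqrt{\ell_t'}\big\}\cdot\frac{4H}{\sigma_t}\le\frac{4H\Gamma_t}{\beta\sigma_t^2}\le\frac4\beta .
\end{equation}
We have $\sigma_t^{-2}\le K$ and $|\alpha_{k,t}|\le4dK/\rho$. So $\phi(z_t)/\sigma_t$ and $R_t/\sigma_t$ have norms polynomial in $d,H,K$. Since $\ell_t\le2\log(1+\ell_t)=2\log(\det\Lambda_{t+1}/\det\Lambda_t)$, and likewise for $\ell'_t$, both $\sum_t\ell_t$ and $\sum_t\ell_t'$ are at most a deterministic $\bar d=O(d\iota)$. Therefore $\sum_t\Gamma_t^2/\sigma_t^2\le\kappa:=4\beta^2\bar d$.

Let $\bar\Gamma_t=\min\{H,\Gamma_t\}$. The map $x\mapsto x^2/(v_t+Hx+x^2)$ is increasing on $[0,\infty)$, so $\bar\Gamma_t^2/(v_t+2H\bar\Gamma_t)\le\Gamma_t^2/\sigma_t^2$. By Cauchy--Schwarz,
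\[
\Big(\sum_{t\le k}\bar\Gamma_t\Big)^2\le\kappa\sum_{t\le k}\big(v_t+2H\bar\Gamma_t\big).
\]
Solving this quadratic inequality gives \eqref{eq:sum}. If $v_t\equiv H^2$, its right side is at most $3\kappa H^2k$.

\medskip
\noindent\textbf{Error identities.} Put
\[
\varepsilon_t(f)=f(y_t)-Pf(z_t),\qquad S_k(f)=-\rho w_f+\sum_{t<k}\sigma_t^{-2}\phi(z_t)\varepsilon_t(f).
\]
Substituting \eqref{eq:model} into the definition of $L_k$ gives
\begin{equation}\label{eq:e}
e_k(z,f):=L_k(z,f)+R_k(z,f)^\top\theta-Pf(z)=\phi(z)^\top\Lambda_k^{-1}S_k(f).
\end{equation}
Write $e_t=e_t(z_t,f_t)$. Then $f_t(y_t)-L_t=R_t^\top\theta+\varepsilon_t(f_t)-e_t$. With $T_k=-\rho\theta+\sum_{t<k}\sigma_t^{-2}R_t\varepsilon_t(f_t)$, this gives
\[
\Sigma_k(\hat\theta_k-\theta)=T_k-\sum_{t<k}\sigma_t^{-2}R_te_t .
\]
The matrix with columns $\Sigma_k^{-1/2}R_t/\sigma_t$, $t<k$, has operator norm at most one. Hence
\begin{equation}\label{eq:theta}
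\|\hat\theta_k-\theta\|_{\Sigma_k}\le\|T_k\|_{\Sigma_k^{-1}}+\Big(\sum_{t<k}e_t^2/\sigma_t^2\Big)^{1/2}.
\end{equation}
Finally, $\widehat P_kf(z)-Pf(z)=e_k(z,f)+R_k(z,f)^\top(\hat\theta_k-\theta)$. It therefore suffices to bound both $\|S_k(f)\|_{\Lambda_k^{-1}}$ and \eqref{eq:theta} by $\beta$.

We use Lemma~\ref{lem:sn} of Appendix~\ref{ap:supp}. Its range condition follows from \eqref{eq:range} whenever $\beta\ge\beta_0$. Its initial condition holds because $\|\theta\|$, $\|w_f\|$, and the Frobenius norm of $(\int\bU\,d\mu_i)_i$ are all at most $6d^{3/2}H=\rho^{-1/2}$.

\medskip
\noindent\textbf{Case (a).} Apply Lemma~\ref{lem:sn} to each $f\in\cV$, with covariates $\phi(z_t)/\sigma_t$ and noise $\varepsilon_t(f)/\sigma_t$. Apply it once more with covariates $R_t/\sigma_t$ and noise $\varepsilon_t(f_t)/\sigma_t$. A union bound gives
\[
\|S_k(f)\|_{\Lambda_k^{-1}}\le\beta_0,\qquad\|T_k\|_{\Sigma_k^{-1}}\le\beta_0,\qquad\beta_0^2=O(d\iota+\log|\cV|).
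\]
By \eqref{eq:e}, $\sum_te_t^2/\sigma_t^2\le\beta_0^2\bar d$. So any $\beta\ge(1+\sqrt{\bar d})\beta_0$ suffices.

\medskip
\noindent\textbf{Case (b).} Apply Lemma~\ref{lem:sn} with covariates $\phi(z_t)/\sigma_t$, the vector noise $(\bU(y_t)-P\bU(z_t))/\sigma_t$, and initial matrix $-\rho(\int\bU\,d\mu_i)_i$. Now $\beta_0^2=O(d\iota)$. In the notation of that lemma, $f=\langle a,\bU\rangle$ satisfies $S_k(f)=S_ka$ and $e_t(z_t,f)/\sigma_t=\langle a,\mathbf e_t\rangle$. So, however the targets are chosen,
\[
\|S_k(f)\|_{\Lambda_k^{-1}}\le\sqrt s\,\beta_0,\qquad\sum_te_t^2/\sigma_t^2\le s\sum_t\|\mathbf e_t\|^2\le4s\beta_0^2 .
\]
A second application, with covariates $R_t/\sigma_t$ and noise $\varepsilon_t(f_t)/(\sqrt s\,\sigma_t)$, gives $\|T_k\|_{\Sigma_k^{-1}}\le\sqrt s\,\beta_0$. So any $\beta\ge3\sqrt s\,\beta_0$ suffices.\qed

\subsection{Proof of Lemma~\ref{lem:var}}

Let $F_1,\dots,F_{H+1}$ be functions with $|F_h|\le M$ and $F_{H+1}=0$. Shifting the index of summation gives
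\[
\E_\pi\sum_h\Var_hF_{h+1}(z_h)\le\E_\pi\sum_h\big[F_h(x_h)^2-(P_hF_{h+1}(z_h))^2\big]
\le2M\,\E_\pi\sum_h\big|F_h(x_h)-P_hF_{h+1}(z_h)\big| .
\]
For $F=V^\lambda$, each difference in the last sum is nonnegative, and their expected sum telescopes to $V_1^\lambda(x_1)\le H$. This holds for every policy. So the coordinate $V^0$ contributes at most $2H^2$.

An increment at level $j$ has $M=2^{-j}H$. By the triangle inequality, its expected sum of absolute differences is at most $2H$. Each of the $2^j$ increments at that level thus contributes at most $4\cdot2^{-j}H^2$. Summing over the $J+1$ levels proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:warm}}

By construction, $U_h^\lambda$ lies in $[0,H]$ and is $H$-Lipschitz in $\lambda$. So every function in $\mathcal T_h$ takes values in $[0,H]$. The list $\mathcal T_h$ is determined by the bits of at most $(N+3)H$ reports. Its members therefore belong to a fixed class with $\log|\cV|=O(NHd^2\iota)$, and Lemma~\ref{lem:est}(a) applies with $v_t=H^2$. By \eqref{eq:round} and the clipping, with probability at least $1-p/10$ we have $|\tP_hf-P_hf|\le B_h$ in every episode, for all $h$ and $f\in\mathcal T_h$. On this event,
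\begin{equation}\label{eq:W}
\min\{H,B_h+P_hW_{h+1}\}\le W_h\le3B_h+P_hW_{h+1}\quad\text{on }\cZ .
\end{equation}
In particular, $B_h\le W_h$ and $P_hW_{h+1}\le W_h$.

\emph{Part (i).} Use backward induction. If the claim holds at $h+1$, then for $\nu\in\cG$,
\[
\big|\min\{H,c_h^\nu+\tP_hU_{h+1}^\nu\}-Q_h^\nu\big|\le\min\{H,B_h+P_hW_{h+1}\}\le W_h .
\]
Maximizing over $a$ leaves an error of at most $W_h(x)$. The minimum over $\nu$ does not increase this error, and it leaves the $H$-Lipschitz family $V_h^\lambda(x)$ unchanged.

\emph{Part (ii).} We have $\Var_h(\cD U_{h+1})=3HP_hG-\|\cD(P_hU_{h+1})\|^2$. Corresponding coordinates of $\cD(\tP_hU_{h+1})$ and $\cD(P_hU_{h+1})$ lie in $[-H,H]$ and differ by at most $2B_h$. So the bracket in the definition of $v_h$ differs from the variance by at most $(3+8N)HB_h\le11NHW_h$. This proves (ii).

By (i), $P_h\|\cD U_{h+1}-\cD V_{h+1}\|^2\le8NP_h(W_{h+1}^2)\le8NHW_h$. Combining the two estimates gives
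\begin{equation}\label{eq:v}
v_h\le2\Var_h(\cD V_{h+1})+38NH\,W_h+1 .
\end{equation}

\emph{Part (iii).} Sum the upper bound in \eqref{eq:W} along the warm-up trajectories, on which $W_h(x_h)=W_h(z_h)$. The target that is fed attains the maximum in $B_h(z_h)$. So Lemma~\ref{lem:est} bounds the sum of these terms, with $\kappa=O(Nd^4H\iota^3)$. Azuma's inequality bounds the sum of the martingale differences $P_hW_{h+1}(z_h)-W_{h+1}(x_{h+1})$, except with probability $p/10$. Thus the values $W_1(x_1)$ of the $K_0$ episodes sum to $O(H^2\sqrt{\kappa K_0})$. For $C_2$ large enough, the smallest of them is at most $H/N^2$.

Now take the returned functions and any policy. By (i), $\E_\pi W_h(z_h)\le W_1(x_1)\le H/N^2$ for each $h$. This gives the bound on $v'$. The bound on $v$ follows from \eqref{eq:v}, Lemma~\ref{lem:var}, and $N\ge H$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The warm-up contributes at most $HK_0=O(d^9H^9\iota^3)$ to each criterion. Condition on a warm-up for which Lemma~\ref{lem:warm} holds.

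\medskip
\noindent\textbf{Confidence bounds.} The reference estimators satisfy Lemma~\ref{lem:est}(b) with $\bU=\cD U_{h+1}$ and $s=J+2=O(\iota)$, by Lemma~\ref{lem:warm}(ii). A residual target is determined by $\lambda_k'$ and the bits of at most $2H$ reports. It therefore lies in a fixed class with $\log|\cV|=O(Hd^2\iota)$. Because of the projection, each member $f$ of this class has $|f|\le\min\{H,W_{h+1}+H/N\}$. Hence
\[
\Var_hf\le2HP_hW_{h+1}+2H^2/N^2\le v_h',
\]
and Lemma~\ref{lem:est}(a) applies. With probability at least $1-p/5$, all reports satisfy the conclusion of \eqref{eq:round}.

\medskip
\noindent\textbf{Optimism.} Suppose $V_{h+1}^k\ge V_{h+1}^{\lambda_k'}$. Then $Q_h^k\ge\min\{H,c_h^{\lambda'_k}+P_hV_{h+1}^k\}\ge Q_h^{\lambda_k'}$. By Lemma~\ref{lem:warm}(i), the projection interval contains $V_h^{\lambda_k'}(x)$. So, by backward induction,
\[
V_h^{\lambda_k'}(x)\le V_h^k(x)\le\max_aQ_h^k(x,a)\qquad\text{for all }k,h,x .
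\]
In particular, Lemma~\ref{lem:dual} applies.

\medskip
\noindent\textbf{Excess of optimism.} Let $\bar\Gamma^{\rm ref}_{k,h}$ and $\bar\Gamma^{\rm res}_{k,h}$ be the values of $\min\{H,\Gamma_k\}$ for the two estimators at step $h$. Since the policy is greedy and $Q_h^k\le H$,
\[
V_h^k(x_h^k)\le c_h^{\lambda_k'}(z_h^k)+P_hV_{h+1}^k(z_h^k)+2\bar\Gamma^{\rm ref}_{k,h}+2\bar\Gamma^{\rm res}_{k,h}+12/K .
\]
Sum over $h$ and $k$, use $|\lambda_k-\lambda_k'|\le1/K$, and apply Azuma's inequality. Except with probability $p/10$,
\begin{equation}\label{eq:Delta}
\sum_k\Delta_k\le2\sum_{k,h}\big(\bar\Gamma^{\rm ref}_{k,h}+\bar\Gamma^{\rm res}_{k,h}\big)+O\big(\sqrt{H^3K\iota}\big).
\end{equation}
In each episode, $\sum_hv_h\le15NH^3$ and $\sum_hv_h'\le4H^3$. By Lemmas~\ref{lem:warm}(iii) and~\ref{lem:fr}, except with probability $p/5$,
\[
\sum_{k,h}v_h(z_h^k)=O(KH^2\iota+NH^3\iota),\qquad\sum_{k,h}v'_h(z_h^k)=O(KH^3/N^2+H^3\iota).
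\]
The values of $\kappa$ are $O(d^2\iota^3)$ for ref and $O(d^4H\iota^3)$ for res. Summing \eqref{eq:sum} over $h$ with Cauchy--Schwarz gives
\begin{align*}
\sum_{k,h}\bar\Gamma^{\rm ref}_{k,h}&=O\big(d\sqrt{H^3K}\,\iota^2+d\sqrt NH^2\iota^2+d^2H^2\iota^3\big),\\
\sum_{k,h}\bar\Gamma^{\rm res}_{k,h}&=O\big(d^2H^{2.5}\sqrt K\,\iota^{1.5}/N+d^4H^3\iota^3\big).
\end{align*}
Since $dH\le N<2dH$, inequality \eqref{eq:Delta} yields $\sum_k\Delta_k=O(d\sqrt{H^3K}\iota^2+d^4H^3\iota^3)$.

By Azuma's inequality, except with probability $p/5$, the sums of $\hat r_k-V_r^{\pi^k}$ and of $\hat g_k-V_g^{\pi^k}$ are $O(H\sqrt{K\iota})$. Lemma~\ref{lem:dual} now gives both bounds. The failure probabilities add up to less than $p$.\qed

\section{Proofs of Further Results}\label{ap:further}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
The bound is trivial for $K<d^4$. For $K\ge d^4$, replacing $\zeta$ by $\max\{\zeta,1/(2K)\}$ changes it by at most a constant factor. After this replacement, Theorem~\ref{thm:dec} gives dimension $m=\tO(d)$ and error $\zeta'=24m^3\zeta$.

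Run Algorithm~\ref{alg:main} in dimension $m$ with $K_0=0$, $U\equiv0$, $W\equiv H$ and $v'\equiv H^2$. Drop the reference estimators, and add $H\zeta'$ to every reported width. The targets now take values in $[0,H]$ and lie in a class with $\log|\cV|=\tO(Hm^2)$.

Identity \eqref{eq:model} holds with an added error $b_f(z)$, where $|b_f|\le H\zeta'$. This adds $\sum_{t<k}\alpha_{k,t}(z)b_f(z_t)-b_f(z)$ to the right side of \eqref{eq:e}. Since $\sigma_t\ge H$, the operator norm bound used for \eqref{eq:theta} shows that this sum over $t$ is at most $\zeta'\sqrt K\|\phi(z)\|_{\Lambda_k^{-1}}$ in absolute value. The bounds on $S_k(f)$ and $T_k$ in case (a) are unchanged, with $\beta_0=\tO(m\sqrt H)$. Therefore
\[
|e_k(z,f)|\le(\beta_0+\zeta'\sqrt K)\|\phi(z)\|_{\Lambda_k^{-1}}+H\zeta' .
\]
By \eqref{eq:theta}, the choice $\beta=(1+\sqrt{\bar d})(\beta_0+\zeta'\sqrt K)$ gives $|\widehat P_kf-Pf|\le\Gamma_k+H\zeta'$. We may assume $\beta\le K$, since otherwise the claimed bound exceeds $HK$.

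Optimism follows as before, and \eqref{eq:Delta} holds with an extra term $2H^2\zeta'K$. By the last claim of Lemma~\ref{lem:est}, the widths sum to $\tO(H^2\beta\sqrt{mK})=\tO(m^2H^{2.5}\sqrt K+mH^2\zeta'K)$. Lemma~\ref{lem:dual} and Azuma's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\cL_0=\R^{\cZ\times\cS}$. Draw $V_1,V_2,\dots$ independently and uniformly from $[0,1]^\cS$, and put $\cL_j=\{Q\in\cL_{j-1}:QV_j\in\cF_h(V_j)\}$. Stop at the first $j$ with $\cL_j=\cL_{j-1}$, and call this space $\cL$. Then $j\le|\cS|^2|\cA|+1$ and $P_h\in\cL$.

A nonzero polynomial vanishes only on a null set. So, almost surely, each $V_i$ maximizes $\dim\cL_{i-1}V$ over $V\in\R^\cS$. In particular, $n=\dim\cL V_j\le d$ is the largest value of $\dim\cL V$.

Let $Q^1V_j,\dots,Q^nV_j$ be a basis of $\cL V_j$, with $Q^i\in\cL$. Suppose that $Q\in\cL$ has $QV_j=0$, and that $QV\notin\cL V_j$ for some $V$. For small $t\ne0$, the vectors $Q^i(V_j+tV)$ and $Q(V_j+tV)/t=QV$ are then independent. This contradicts maximality.

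Let $\Pi$ be the orthogonal projection onto $\cL V_j$. We have shown that $Q\mapsto(I-\Pi)Q$ vanishes on a subspace of $\cL$ of codimension $n$. So $(I-\Pi)\cL$ has dimension at most $n$. Take an orthonormal basis $\psi^1,\psi^2,\dots$ of this space and put $\psi_f=(\psi^if)_i$. Let the coordinates of $\phi$ be an orthonormal basis of $\cL V_j$. Then $P_h=(I-\Pi)P_h+\Pi P_h$ is the required representation.

All its features and coefficients are bounded by a polynomial in $|\cS||\cA|H$. The proof of Theorem~\ref{thm:main} uses these bounds only to choose $\rho$ and inside logarithms.
\end{proof}

\section{Supporting Lemmas}\label{ap:supp}

Here $\E_t$ denotes conditional expectation given the past before the $t$th draw. The first lemma is a standard form of Freedman's inequality.

\begin{lemma}\label{lem:fr}
Let $X_t\le M$ be martingale differences. With probability at least $1-\delta$, for all $k$,
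\[
\sum_{t\le k}X_t\le M^{-1}\sum_{t\le k}\E_tX_t^2+M\log(1/\delta).
\]
If instead $X_t\in[0,M]$ is any adapted sequence, then $\sum_{t\le k}X_t\le2\sum_{t\le k}\E_tX_t+M\log(1/\delta)$ for all $k$, with the same probability.
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{t\le k}(X_t/M-\E_tX_t^2/M^2)$ is a supermartingale. Ville's inequality gives the first claim. For the second, apply the first to $X_t-\E_tX_t$.
\end{proof}

The next lemma uses the recursion of~\cite{dhk,zgs}. We allow vector noise and retain the prediction errors. The bound does not depend on the dimension of the noise.

\begin{lemma}[Self-Normalized Bound with Prediction Errors]\label{lem:sn}
Let $\mathbf x_t\in\R^d$ be predictable, and let $\xi_t$ be vector martingale differences with $\E_t\|\xi_t\|^2\le1$. For a fixed matrix $S_1$, put
\begin{gather*}
\Lambda_k=\rho I+\sum_{t<k}\mathbf x_t\mathbf x_t^\top,\qquad S_k=S_1+\sum_{t<k}\mathbf x_t\xi_t^\top,\\
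Z_k=\operatorname{tr}(S_k^\top\Lambda_k^{-1}S_k),\qquad\mathbf e_t=S_t^\top\Lambda_t^{-1}\mathbf x_t,\qquad\ell_t=\|\mathbf x_t\|^2_{\Lambda_t^{-1}} .
\end{gather*}
Let $\beta_0^2=1+2\bar d+32\log(2/\delta)$. Suppose that $Z_1\le1$, $\ell_t\le1$, $\sum_t\ell_t\le\bar d$, and $\sqrt{\ell_t}\,\|\xi_t\|\le4/\beta_0$. Then, with probability at least $1-\delta$,
\[
Z_k+\tfrac14\sum_{t<k}\|\mathbf e_t\|^2\le\beta_0^2\qquad\text{for all }k .
\]
\end{lemma}
\begin{proof}
The Sherman--Morrison formula gives
\[
Z_{t+1}-Z_t=\frac{-\|\mathbf e_t\|^2+2\langle\mathbf e_t,\xi_t\rangle+\ell_t\|\xi_t\|^2}{1+\ell_t}.
\]
Let $X_t=2\langle\mathbf e_t,\xi_t\rangle\mathbf 1\{Z_t\le\beta_0^2\}/(1+\ell_t)$. Since $\|\mathbf e_t\|^2\le Z_t\ell_t$, we have $|X_t|\le8$. Also $\E_tX_t^2\le4\|\mathbf e_t\|^2$ and $\ell_t\|\xi_t\|^2\le16$. Apply both parts of Lemma~\ref{lem:fr} with $M=16$. With probability at least $1-\delta$, for all $k$,
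\[
\sum_{t<k}X_t\le\tfrac14\sum_{t<k}\|\mathbf e_t\|^2+16\log\tfrac2\delta,\qquad\sum_{t<k}\ell_t\|\xi_t\|^2\le2\bar d+16\log\tfrac2\delta .
\]
On this event, argue by induction on $k$. If $Z_t\le\beta_0^2$ for all $t<k$, then all the indicators equal one. Summing the recursion and using $1\le1+\ell_t\le2$ gives the claim for $k$.
\end{proof}

\end{document}
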